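# A Short Proof of the Differential-Privacy Capacity Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alghamdi, Asoodeh, Calmon, Kosut, and Sankar proved that the smallest privacy loss per composition under a moment constraint is a minimax KL-divergence, and that spherically symmetric additive noise approaches it. We give a short, self-contained proof of both statements. One explicit formula converts an arbitrary mechanism into spherically symmetric additive noise with the same cost bound, a bounded privacy loss, and an arbitrarily small increase in worst-case KL-divergence. Hoeffding's inequality then gives achievability. The proof needs no optimal mechanism, no compactness argument, and no continuity of the optimal value in the cost bound.**

## I. Introduction and Problem Formulation

The guarantee offered by differential privacy (DP) [2], [3] weakens each time a mechanism is applied to the same data. Alghamdi *et al.* [1] determined how slowly it can weaken when every answer must be accurate. They showed that the best rate, which they named the *privacy capacity*, is the value of the problem

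$$
\begin{aligned}
\underset{P}{\text{minimize}}\quad & \sup_{\|x-x'\|\le s} D(P_x\,\|\,P_{x'})\\
\text{subject to}\quad & \sup_{x\in\mathbb R^m}\int \|y-x\|^\alpha\,dP_x(y)\le C.
\end{aligned}
\tag{1}
$$

Here $P$ ranges over all *mechanisms*, i.e., Markov kernels on $\mathbb R^m$, and $P_x$ is the law of the output $Y$ on input $X=x$.

The hard direction is achievability. A feasible mechanism need not be additive or have a density, and a bound on its mean privacy loss does not make that loss concentrate uniformly over the inputs. We remove all three obstacles with a single construction, equation (9) below.

### A. Universal Composition Curve

Suppose that $k$ queries, each of Euclidean sensitivity at most $s$, are answered by independent runs of $P$. Two neighboring datasets then produce query values $x_1,\dots,x_k$ and $x_1',\dots,x_k'$ with $\|x_j-x_j'\|\le s$ for every $j$. Conversely, any two such sequences arise from a universe consisting of two neighboring datasets. Thus the $k$-fold composition is $(\varepsilon,\delta)$-DP for every choice of datasets, neighboring relation, and queries exactly when

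$$
\Big(\prod_{j=1}^k P_{x_j}\Big)(A)\le e^{\varepsilon}\Big(\prod_{j=1}^k P_{x_j'}\Big)(A)+\delta
\tag{2}
$$

for all such sequences and all Borel sets $A$.

**Definition 1** ([1, Definition 1])**.** The dual *universal composition curve* $\varepsilon_P^{\otimes k}(\delta)$ is the infimum of those $\varepsilon\ge0$ for which (2) always holds.

The right side of (2) is continuous and nondecreasing in $\varepsilon$. Hence, for $\varepsilon\ge 0$, we have $\varepsilon_P^{\otimes k}(\delta)\le\varepsilon$ if and only if (2) always holds.

### B. Related Literature

The only earlier proof of the capacity formula known to us is that of [1]; see [4] for a survey of the area. Its achievability part starts from the theorem that (1) has an additive, continuous, spherically symmetric minimizer [5, Theorems 2–3]. The scalar version of that theorem [6, Theorem 1] is proved by averaging over uniform shifts, extracting a weak limit with Prokhorov's theorem, applying lower semicontinuity of the KL-divergence, and showing that the limit has a density. In [1], the minimizer is then smoothed. Three further propositions [7, Propositions 8–10] bound the resulting cost, bound the variance of the privacy loss, and show that the value of (1) is continuous in $C$. The last is needed because smoothing can violate the cost constraint.

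We use none of these results, but we do borrow several ideas. Averaging over translations is the Hunt–Stein method [8, Ch. 8], which was applied to (1) in [6]. Averaging over rotations is also standard; see [5] and [9, Lemma 3.3] for spherical symmetrization in DP. Smoothing in order to control the likelihood ratio is taken from [1]. Noise with polynomial tails appears in [10], and heavy tails are used in [11] to make the privacy loss logarithmic in the shift. Our concentration step follows the proof of the advanced composition theorem [12], and our converse is the usual likelihood-ratio test from Stein's lemma [13].

The simplification comes from two observations.

First, if the averaging distribution has small KL-divergence from its own shifts, then the chain rule yields a nearly optimal *additive* mechanism directly. No limit of mechanisms has to be taken. A uniform distribution cannot serve this purpose, since its divergence from any nonzero shift is infinite.

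Second, the cost of smoothing can be offset by switching off the original noise with a small probability. When the smoothing noise has polynomial tails, the effect on the KL-divergence is negligible. The cost constraint is therefore never violated.

**Notation and Assumptions.** The dimension $m\ge1$ and the constants $s,\alpha,C>0$ are arbitrary and fixed. Logarithms are natural. For random vectors, $D(V\|V')$ is the KL-divergence between their laws. If $V\sim\mu$, then $T_a\mu$ denotes the law of $V+a$. No regularity is assumed of any mechanism.

## II. Main Result: The Privacy Capacity Formula

### A. Definition of Privacy Capacity

Let $\mathscr R(\alpha,C)$ be the set of mechanisms that satisfy the constraint in (1).

**Definition 2** ([1, Definition 3])**.** A mechanism $P$ *achieves the privacy rate* $\varepsilon\ge0$ if there are $\delta_k\in[0,1]$ with $\delta_k\to0$ such that $\varepsilon_P^{\otimes k}(\delta_k)\le k\varepsilon$ for every $k\in\mathbb N$. The *privacy capacity* $\varepsilon^\star(\alpha,C)$ is the infimum of the rates achieved by members of $\mathscr R(\alpha,C)$.

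### B. Statement of the Main Theorem

Write the objective and the value of (1) as

$$
\mathrm{KL}^{\max}_P:=\sup_{\|x-x'\|\le s}D(P_x\|P_{x'}),\qquad
\mathrm{KL}^\star(\alpha,C):=\inf_{P\in\mathscr R(\alpha,C)}\mathrm{KL}^{\max}_P .
$$

**Theorem 1** ([1, Theorem 1])**.** *For all $\alpha,C>0$,*

$$
\varepsilon^\star(\alpha,C)=\mathrm{KL}^\star(\alpha,C).
\tag{3}
$$

*Moreover, each rate $\varepsilon>\varepsilon^\star(\alpha,C)$ is achieved by a mechanism $Y=X+Z$ in $\mathscr R(\alpha,C)$ whose noise $Z$ is independent of $X$ and has a spherically symmetric density.*

## III. Proof of the Main Theorem

### A. Preliminary Results

Besides the law of large numbers, we use two textbook facts. The first is the chain rule for KL-divergence followed by data processing [13, Ch. 2]. For probability measures $\mu,\nu$ and Markov kernels $F,G$ on Euclidean spaces,

$$
D\Big(\int F_u\,d\mu(u)\,\Big\|\int G_u\,d\nu(u)\Big)\le D(\mu\|\nu)+\int D(F_u\|G_u)\,d\mu(u).
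\tag{4}
$$

The case $\mu=\nu$ is the convexity of KL-divergence.

The second is Hoeffding's inequality [14, Theorem 2]. If $\ell_1,\dots,\ell_k$ are independent, take values in $[-L,L]$, and have means at most $K<\varepsilon$, then

$$
\mathbb P\Big[\sum_{j=1}^k\ell_j>k\varepsilon\Big]\le\exp\Big(-\frac{k(\varepsilon-K)^2}{2L^2}\Big).
\tag{5}
$$

We also use one family of probability densities on $\mathbb R^m$. Put $\beta:=m+\alpha+1$, and for $r>0$ define

$$
w_r(z)\propto(r+\|z\|)^{-\beta},\qquad \lambda(r):=\beta\log(1+s/r).
\tag{6}
$$

Since $\beta>m+\alpha$, the moment $M:=\int\|z\|^\alpha w_1(z)\,dz$ is finite, and scaling gives

$$
\int\|z\|^\alpha w_r(z)\,dz=Mr^\alpha.
\tag{7}
$$

If $\|z-z'\|\le s$, then $r+\|z'\|\le(1+s/r)(r+\|z\|)$. Therefore

$$
w_r(z)\le e^{\lambda(r)}w_r(z')\qquad\text{whenever }\|z-z'\|\le s.
\tag{8}
$$

In particular, the KL-divergence between $w_r$ and any shift of it by at most $s$ is at most $\lambda(r)$.

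### B. Proof of the Privacy Capacity Formula: Converse

**Theorem 2.** *If a mechanism $P$ achieves the rate $\varepsilon$, then $\varepsilon\ge\mathrm{KL}^{\max}_P$.*

*Proof.* Suppose instead that $\varepsilon<\rho<D(P_x\|P_{x'})$ for some real $\rho$ and some $\|x-x'\|\le s$. Let $f$ and $g$ be the densities of $P_x$ and $P_{x'}$ with respect to their sum, and set

$$
A_k:=\Big\{(y_1,\dots,y_k):\ \prod_{j}f(y_j)>e^{k\rho}\prod_{j}g(y_j)\Big\}.
$$

Integrating over $A_k$ gives $P_{x'}^{\otimes k}(A_k)\le e^{-k\rho}$. Under $P_x$, the variable $\log(f/g)$ has mean $D(P_x\|P_{x'})>\rho$, and its negative part is integrable because it is at most $g/f$. The law of large numbers, applied after truncation from above if the mean is infinite, gives $P_x^{\otimes k}(A_k)\to1$. But (2) gives $P_x^{\otimes k}(A_k)\le e^{k(\varepsilon-\rho)}+\delta_k\to0$, a contradiction. $\square$

### C. Proof of the Privacy Capacity Formula: Achievability

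**Theorem 3.** *Let $P\in\mathscr R(\alpha,C)$ and $\varepsilon>\mathrm{KL}^{\max}_P$. There is a noise $Z$ with a spherically symmetric density and $\mathbb E\|Z\|^\alpha\le C$ such that the additive mechanism $Y=X+Z$ achieves the rate $\varepsilon$.*

*Proof.* Let $t\in(0,1)$, to be chosen in Step 2. Draw a dummy input $U\sim w_{1/t}$, run $P$ on it to get $\widetilde Y\sim P_U$, and let $V:=\widetilde Y-U$ be the error. Define

$$
\boxed{\,Z:=BRV+W\,}
\tag{9}
$$

where $B,R,V,W$ are independent of one another and of the true input, and

- $B\in\{0,1\}$ equals $1$ with probability $\theta:=(1-t)^{\alpha+1}$;
- $R$ is a uniformly (Haar) distributed $m\times m$ orthogonal matrix;
- $W\sim w_\sigma$, with $\sigma$ defined by $M\sigma^\alpha=t^{\alpha+1}C$.

*Step 1: Cost.* The cost bound on $P$ holds at every input, so $\mathbb E\|V\|^\alpha\le C$. The vector $Z$ is a convex combination of $BRV/(1-t)$ and $W/t$, so its norm is at most the larger of their norms. Using (7), we get for every $\alpha>0$

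$$
\mathbb E\|Z\|^\alpha\le\frac{\theta\,\mathbb E\|V\|^\alpha}{(1-t)^\alpha}+\frac{M\sigma^\alpha}{t^\alpha}\le(1-t)C+tC=C.
\tag{10}
$$

*Step 2: KL-divergence.* Let $\|a\|\le s$. The laws of $V$ and $V+a$ are, respectively,

$$
\int (T_{-u}P_u)\,w_{1/t}(u)\,du
\qquad\text{and}\qquad
\int (T_{-u}P_{u+a})\,w_{1/t}(u+a)\,du.
$$

The second is obtained from the first by applying $T_a$ and substituting $u+a$ for $u$. Shifting both measures by $-u$ does not change $D(P_u\|P_{u+a})$. Hence (4) and (8) give

$$
D(V\|V+a)\le\lambda(1/t)+\mathrm{KL}^{\max}_P .
\tag{11}
$$

Now condition on $(B,R,W)$. If $B=1$, the bijection $z\mapsto R^{\mathsf T}(z-W)$ sends $Z$ to $V$ and $Z+a$ to $V+R^{\mathsf T}a$. Since $\|R^{\mathsf T}a\|\le s$, the bound (11) applies. By convexity, it remains valid after averaging over $(R,W)$:

$$
D(RV+W\,\|\,RV+W+a)\le\lambda(1/t)+\mathrm{KL}^{\max}_P .
$$

Next average over $B$. Convexity, (8), and Bernoulli's inequality $1-\theta\le(\alpha+1)t$ yield

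$$
\begin{aligned}
D(Z\|Z+a)&\le\theta\,D(RV+W\,\|\,RV+W+a)+(1-\theta)\,D(W\|W+a)\\
&\le\mathrm{KL}^{\max}_P+\lambda(1/t)+(\alpha+1)\,t\,\lambda(\sigma)=:K_t .
\end{aligned}
\tag{12}
$$

As $t\to0$, we have $\lambda(1/t)\le\beta st\to0$. Also, $\sigma$ is a constant multiple of $t^{1+1/\alpha}$, so $t\lambda(\sigma)=O(t\log(1/t))\to0$. Fix $t$ small enough that $K_t<\varepsilon$.

*Step 3: Density.* The noise $Z$ has the positive, continuous density $p(z)=\mathbb E[w_\sigma(z-BRV)]$. This density is spherically symmetric, because $w_\sigma$ is radial and $OR$ has the same law as $R$ for every orthogonal $O$. Applying (8) inside the expectation gives

$$
\Big|\log\frac{p(z)}{p(z')}\Big|\le\lambda(\sigma)\qquad\text{whenever }\|z-z'\|\le s.
\tag{13}
$$

*Step 4: Composition.* Take inputs $x_j$ and $x_j'=x_j+a_j$ with $\|a_j\|\le s$ for $1\le j\le k$. Let $Q$ and $Q'$ be the corresponding joint laws of the outputs of the additive mechanism. Under $Q$, the privacy loss $\log(dQ/dQ')$ is distributed as the sum of

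$$
\ell_j:=\log\frac{p(Z_j)}{p(Z_j-a_j)},\qquad Z_1,\dots,Z_k\ \text{i.i.d. with density }p.
$$

We have $|\ell_j|\le\lambda(\sigma)$ by (13), and $\mathbb E\ell_j=D(Z\|Z+a_j)\le K_t$ by (12). By (5), the event $E:=\{dQ/dQ'>e^{k\varepsilon}\}$ satisfies

$$
Q(E)\le\delta_k:=\exp\Big(-\frac{k(\varepsilon-K_t)^2}{2\lambda(\sigma)^2}\Big).
\tag{14}
$$

Thus, for every $k$ and every Borel set $A$,

$$
Q(A)\le Q(A\setminus E)+Q(E)\le e^{k\varepsilon}Q'(A)+\delta_k .
$$

The sequence $\delta_k$ does not depend on the inputs and tends to $0$, so the rate $\varepsilon$ is achieved. $\square$

*Proof of Theorem 1.* Theorem 2 gives $\varepsilon^\star(\alpha,C)\ge\mathrm{KL}^\star(\alpha,C)$. If $\varepsilon>\mathrm{KL}^\star(\alpha,C)$, then by the definition of the infimum some $P\in\mathscr R(\alpha,C)$ has $\mathrm{KL}^{\max}_P<\varepsilon$. By Theorem 3, the rate $\varepsilon$ is achieved by an additive mechanism in $\mathscr R(\alpha,C)$ whose noise has a spherically symmetric density. This proves both (3) and the second assertion. $\square$

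## IV. Concluding Remarks

The capacity formula follows from the chain rule, the law of large numbers, and Hoeffding's inequality, once an arbitrary feasible mechanism is replaced by the noise (9). The argument does not show that the infimum in (1) is attained. That fact, proved in [5], [6], is not part of Theorem 1 and is not needed for it.

The construction also gives some quantitative information. Each sample of $Z$ takes at most one call to the original mechanism, and by (13) a single use of the new mechanism satisfies pure DP. By (14), every rate above capacity is achieved with $\delta_k$ decaying exponentially in $k$. This bears on the question in [1, Sec. IV] of how fast $\delta_k$ can decay. We have not optimized the exponent in (14), and we leave open its best value at a given rate.

## References

[1] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Differential-privacy capacity," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2024, doi: 10.1109/ISIT57864.2024.10619626.

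[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography (TCC)*, 2006, pp. 265–284.

[3] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *Proc. EUROCRYPT*, 2006, pp. 486–503.

[4] A. D. Sarwate, F. P. Calmon, O. Kosut, and L. Sankar, "An information theorist's tour of differential privacy," arXiv:2510.10316, 2025.

[5] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar, "Optimal multidimensional differentially private mechanisms in the large-composition regime," in *Proc. IEEE ISIT*, 2023, pp. 2195–2200.

[6] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," in *Proc. IEEE ISIT*, 2022, pp. 1838–1843. Full version: arXiv:2207.00420.

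[7] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, extended version of [1], 2024, as cited in [1, Sec. III-C]. [Online]. Available: https://github.com/WaelAlghamdi/Privacy-Capacity

[8] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[9] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

[10] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. ACM Symp. Theory of Computing (STOC)*, 2007, pp. 75–84.

[11] B. Finley, A. M. Caruso, J. C. Doty, A. Machanavajjhala, M. R. Meyer, D. Pujol, W. Sexton, and Z. Terner, "Slowly scaling per-record differential privacy," arXiv:2409.18118, 2024.

[12] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. IEEE Symp. Foundations of Computer Science (FOCS)*, 2010, pp. 51–60.

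[13] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
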